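# Statistical inference of semidefinite programming by a change of variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Shapiro proved that optimal solutions of a semidefinite program built from a sample covariance matrix are asymptotically normal, provided that fourth moments are finite and the population solution is unique, nondegenerate and strictly complementary. Under the same assumptions we give a short self-contained proof of this theorem and of the underlying expansions of the optimal solution and the optimal value. An affine substitution turns the perturbed program into an equivalent one whose unknowns are the difference quotients. Both expansions then follow from continuity of the optimal solution of the new program. The argument uses no implicit function theorem, second order optimality theory or perturbed dual solutions.

**Keywords** Semidefinite programming · Sensitivity analysis · Schur complement · Asymptotic normality · Minimum trace factor analysis

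**Mathematics Subject Classification** 62F12 · 90C22 · 90C31

## 1 Introduction

Let $\Sigma_0,A_1,\dots,A_n$ be symmetric $p\times p$ matrices, let $c\in\mathbb R^n$, and put $\mathcal A(x):=\sum_{i=1}^n x_iA_i$. We study the semidefinite programming (SDP) problem

$$
\min_{x\in\mathbb R^n}\ c^\top x\quad\text{subject to}\quad \Sigma_0+\mathcal A(x)\succeq0. \tag{1.1}
$$

In applications such as minimum trace factor analysis, $\Sigma_0$ is an unknown covariance matrix. One replaces it by the sample covariance matrix $S$ of $N$ observations and computes an optimal solution $\hat x_N$ of

$$
\min_{x\in\mathbb R^n}\ c^\top x\quad\text{subject to}\quad S+\mathcal A(x)\succeq0. \tag{1.2}
$$

Suppose that the observations have finite fourth moments and that (1.1) has a unique optimal solution $x^*$, which is nondegenerate and strictly complementary. The main result of Shapiro [16, Theorem 3] is that $N^{1/2}(\hat x_N-x^*)$ is then asymptotically normal, with covariance matrix determined by an auxiliary quadratic program. The difficulty lies in the deterministic result [16, Theorem 1], which expands the optimal solution to first order and the optimal value to second order. That result is obtained in [16] from the general perturbation theory of Bonnans and Shapiro [5, Theorem 5.95]. We prove both theorems directly.

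The most elementary earlier proof of differentiability known to us is due to Freund and Jarre [6] (see also [7, Sect. 7]). It applies the implicit function theorem to the symmetrized primal-dual optimality equations (cf. Alizadeh et al. [3], Nayakkankuppam and Overton [12]). To reach [16, Theorem 1] along this route, one proves that the Jacobian is nonsingular, that the implicit solutions remain semidefinite, and that there are no other optimal solutions. One then identifies the linearized equations with the quadratic program and derives the expansion of the value. Other approaches differentiate the projection onto the cone (Agrawal et al. [1]) or use a smooth local reduction of the constraint (cf. [5,15], and recently Yang et al. [18]).

Our proof replaces these steps by one substitution. The idea can be seen in the problem

$$
\min_{x\in\mathbb R}\ x\quad\text{subject to}\quad
\begin{bmatrix}1+ta&tb\\ tb&td+x\end{bmatrix}\succeq0, \tag{1.3}
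$$

where $t>0$ is small. Put $x=-td+t^2C$ and divide the last row and the last column by $t$. The problem becomes

$$
\min_{C\in\mathbb R}\ C\quad\text{subject to}\quad
\begin{bmatrix}1+ta&b\\ b&C\end{bmatrix}\succeq0 .
$$

This makes sense at $t=0$, where it is strictly feasible and has the unique solution $C=b^2$. Continuity of the solution therefore gives $x=-td+t^2b^2+o(t^2)$. We show that the same computation works in general, with matrix blocks in place of numbers.

The ingredients have precedents. Paths of the form $x^*+th+t^2w$ are basic in [5]. Schur complements were used by Jarre [11] to derive second order optimality conditions by elementary means. Rescaling of blocks appears in the analysis of central paths (Halická [8], Preiß and Stoer [13]), where it is followed by an implicit function argument. Rescaling a convex problem and following its minimizer is a familiar method in statistics (cf. Hjort and Pollard [9]). Our contribution is the exact reformulation (2.9) below and the resulting proof, which we have not seen elsewhere.

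Section 2 contains this proof. Section 3 derives the limit laws, Sect. 4 specializes them to factor analysis, and Sect. 5 comments on the scope of the argument.

We write $\mathbb S^p$ for the space of symmetric $p\times p$ matrices, with scalar product $A\bullet B=\operatorname{tr}(AB)$. Matrix norms are Frobenius norms. The relations $A\succeq0$ and $A\succ0$ mean that $A$ is positive semidefinite and positive definite, respectively. A point is *strictly feasible* if its constraint matrix is positive definite. The symbols $\lambda_{\min}(A)$, $A^\dagger$ and $\operatorname{vec}(A)$ stand for the smallest eigenvalue, the Moore–Penrose inverse and the vector of stacked columns. Matrix blocks are allowed to be empty.

## 2 Perturbation analysis by rescaling

For $\Sigma\in\mathbb S^p$ let $\vartheta(\Sigma)$ be the optimal value of

$$
\min_{x\in\mathbb R^n}\ c^\top x\quad\text{subject to}\quad\Sigma+\mathcal A(x)\succeq0, \tag{2.1}
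$$

and put $\vartheta^*:=\vartheta(\Sigma_0)$. The dual problem is

$$
\max_{\Lambda\succeq0}\ -\Lambda\bullet\Sigma\quad\text{subject to}\quad\Lambda\bullet A_i=c_i,\quad i=1,\dots,n. \tag{2.2}
$$

Let $x^*$ be an optimal solution of (1.1). Put $\Upsilon:=\Sigma_0+\mathcal A(x^*)$ and $r:=\operatorname{rank}\Upsilon$, and let the columns of $E$ be a basis of the null space of $\Upsilon$. The hypotheses of [16, Theorems 1 and 3] are the following.

* **(A1)** *Uniqueness.* Problem (1.1) has no optimal solution other than $x^*$.
* **(A2)** *Nondegeneracy.* $\mathcal A(\mathbb R^n)+\{M\in\mathbb S^p:E^\top ME=0\}=\mathbb S^p$.
* **(A3)** *Strict complementarity.* Some feasible point $\Lambda$ of (2.2) satisfies $\Upsilon\Lambda=0$ and $\operatorname{rank}\Lambda=p-r$.

In [16] the matrix $\Lambda$ is described as a dual optimal solution. This is the same requirement. Indeed, (A2) provides $h$ with $E^\top\mathcal A(h)E=I$, so $x^*+\varepsilon h$ is strictly feasible for small $\varepsilon>0$. Hence there is no duality gap, and a dual feasible $\Lambda$ is optimal iff $\Upsilon\Lambda=0$.

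The only analytic tool we need is a classical continuity property (cf. Hogan [10]). We prove it by the usual convexity argument on a sphere, as in [9].

**Proposition 1** *Let $\ell$ be a linear function on a Euclidean space $\mathbb V$, and let $\mathcal B_u:\mathbb V\to\mathbb S^p$ be an affine mapping whose coefficients depend continuously on a parameter vector $u$. Suppose that for $u=u_0$ the problem*

$$
\min_{z\in\mathbb V}\ \ell(z)\quad\text{subject to}\quad\mathcal B_u(z)\succeq0
$$

*has a strictly feasible point and a unique optimal solution $z_0$. Then optimal solutions exist for all $u$ near $u_0$, and all of them tend to $z_0$ as $u\to u_0$.*

*Proof* Fix a sphere of radius $\varepsilon>0$ centered at $z_0$. Its points that are feasible for $u_0$ form a compact set on which $\ell>\ell(z_0)$. Hence $\ell>\gamma$ on that set for some $\gamma>\ell(z_0)$. Moving $z_0$ slightly toward a strictly feasible point gives a strictly feasible $z_1$ inside the sphere with $\ell(z_1)\le\gamma$. Thus, for $u=u_0$,

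$$
\lambda_{\min}(\mathcal B_u(z_1))>0,\qquad
\lambda_{\min}(\mathcal B_u(z))<0\ \text{ for all $z$ on the sphere with }\ell(z)\le\gamma .
$$

By continuity and compactness these inequalities persist for $u$ near $u_0$. The closed convex set $\{z:\mathcal B_u(z)\succeq0,\ \ell(z)\le\gamma\}$ then contains $z_1$ and misses the sphere, so it lies inside the sphere. Therefore $\ell$ attains its minimum on this set. The minimizers are exactly the optimal solutions, and they are within $\varepsilon$ of $z_0$. □

For $\Delta\in\mathbb S^p$ consider the quadratic program of [16, (2.20)]:

$$
\begin{aligned}
\min_{h\in\mathbb R^n}\quad&\operatorname{tr}\big[\Lambda(\Delta+\mathcal A(h))\Upsilon^\dagger(\Delta+\mathcal A(h))\big]\\
\text{subject to}\quad&E^\top(\Delta+\mathcal A(h))E=0.
\end{aligned} \tag{2.3}
$$

**Theorem 1** *Suppose that* (A1)–(A3) *hold. Then* (2.3) *has a unique optimal solution $\bar h(\Delta)$, which is linear in $\Delta$, and its optimal value $q(\Delta)$ is a nonnegative quadratic form. Problem* (2.1) *has optimal solutions for all $\Sigma$ near $\Sigma_0$. For any choice $\bar x(\Sigma)$ of such solutions,*

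$$
\bar x(\Sigma)=x^*+\bar h(\Sigma-\Sigma_0)+o(\|\Sigma-\Sigma_0\|), \tag{2.4}
$$

$$
\vartheta(\Sigma)=\vartheta^*-\Lambda\bullet(\Sigma-\Sigma_0)+q(\Sigma-\Sigma_0)+o(\|\Sigma-\Sigma_0\|^2). \tag{2.5}
$$

*Proof* **Coordinates.** Let $\Upsilon=UDU^\top$ with $U^\top U=I_r$ and $D\succ0$ diagonal, and put $G:=UD^{-1/2}$, so that $GG^\top=\Upsilon^\dagger$. By (A3) we can write $\Lambda=FF^\top$, where the columns of $F$ are a basis of the null space of $\Upsilon$. The matrix $[G,F]$ is nonsingular. Since (A2) and (2.3) do not depend on the choice of $E$, we take $E=F$. Define the blocks of $M\in\mathbb S^p$ by

$$
[G,F]^\top M\,[G,F]=\begin{bmatrix}M_{11}&M_{12}\\ M_{12}^\top&M_{22}\end{bmatrix}.
$$

Then $\Upsilon_{11}=I_r$, the other blocks of $\Upsilon$ vanish, and

$$
c^\top h=\Lambda\bullet\mathcal A(h),\qquad
\Lambda\bullet M=\operatorname{tr}M_{22},\qquad
\operatorname{tr}[\Lambda M\Upsilon^\dagger M]=\|M_{12}\|^2. \tag{2.6}
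$$

Assumption (A2) says that $h\mapsto\mathcal A(h)_{22}$ maps $\mathbb R^n$ onto $\mathbb S^{p-r}$. Let $\mathbb K$ be its kernel and $\mathcal R:\mathbb S^{p-r}\to\mathbb R^n$ a linear right inverse. Then (2.3) is the least squares problem

$$
\min_{k\in\mathbb K}\ \|(\Delta+\mathcal A(h))_{12}\|^2,\qquad\text{where } h=k-\mathcal R(\Delta_{22}). \tag{2.7}
$$

The mapping $k\mapsto\mathcal A(k)_{12}$ is injective on $\mathbb K$. Indeed, if $k\in\mathbb K$ and $\mathcal A(k)_{12}=0$, then $c^\top k=0$ by (2.6), and $\Upsilon+\varepsilon\mathcal A(k)$ has block form $\operatorname{diag}(I_r+\varepsilon\mathcal A(k)_{11},0)$. So $x^*+\varepsilon k$ is optimal for small $\varepsilon$, and $k=0$ by (A1). Consequently (2.7) has a unique solution, linear in $\Delta$. This proves the assertions about $\bar h$ and $q$.

**Substitution.** Let $\Sigma=\Sigma_0+t\Delta$ with $t>0$. Every $x\in\mathbb R^n$ can be written in exactly one way as

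$$
x=x^*+th,\qquad h=k+\mathcal R(tC-\Delta_{22}),\qquad (k,C)\in\mathbb K\times\mathbb S^{p-r}. \tag{2.8}
$$

Put $M:=\Delta+\mathcal A(h)$. Then $\Sigma+\mathcal A(x)=\Upsilon+tM$ and $M_{22}=tC$. By (2.6),

$$
c^\top x=\vartheta^*+t\Lambda\bullet(M-\Delta)=\vartheta^*-t\Lambda\bullet\Delta+t^2\operatorname{tr}C .
$$

Multiply $\Upsilon+tM$ by $[G,t^{-1}F]$ on the right and by its transpose on the left. We see that (2.1) is equivalent to

$$
\boxed{\ \min_{k,\,C}\ \operatorname{tr}C\quad\text{subject to}\quad
\begin{bmatrix}I_r+tM_{11}&M_{12}\\ M_{12}^\top&C\end{bmatrix}\succeq0.\ } \tag{2.9}
$$

The constraint matrix is affine in $(k,C)$, with coefficients polynomial in $(t,\Delta)$. In particular, (2.9) is also defined at $t=0$.

**Passage to the limit.** At $t=0$ we have $h=k-\mathcal R(\Delta_{22})$, so $M$ does not involve $C$. By the Schur complement, the constraint of (2.9) reads $C\succeq M_{12}^\top M_{12}$, and $C=M_{12}^\top M_{12}+I$ is strictly feasible. Every feasible point has $\operatorname{tr}C\ge\|M_{12}\|^2$, with equality iff $C=M_{12}^\top M_{12}$. Thus at $t=0$ problem (2.9) reduces to (2.7). It has a unique optimal solution, at which $h=\bar h(\Delta)$ and $\operatorname{tr}C=q(\Delta)$.

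Now let $\Sigma_j=\Sigma_0+t_j\Delta_j$ with $t_j>0$, $t_j\to0$ and $\Delta_j\to\Delta$. Apply Proposition 1 to (2.9) with parameter $(t,\Delta)$. It shows that optimal solutions $\bar x(\Sigma_j)$ exist for large $j$, and that the corresponding values of $h$ and $\operatorname{tr}C$ converge:

$$
\frac{\bar x(\Sigma_j)-x^*}{t_j}\to\bar h(\Delta),\qquad
\frac{\vartheta(\Sigma_j)-\vartheta^*+t_j\Lambda\bullet\Delta_j}{t_j^2}\to q(\Delta).
$$

These are also the limits of $\bar h(\Delta_j)$ and $q(\Delta_j)$. Every sequence $\Sigma_j\to\Sigma_0$ with $\Sigma_j\ne\Sigma_0$ has a subsequence of the above form with $t_j=\|\Sigma_j-\Sigma_0\|$. Solvability near $\Sigma_0$ and the expansions (2.4) and (2.5) follow. □

*Remark 1* In the notation of [16], $\bar h(\Delta)=J^\top\delta$ and $q(\Delta)=\delta^\top Q\delta$, where $\delta=\operatorname{vec}(\Delta)$. The injectivity argument after (2.7) is the standard way of using uniqueness under strict complementarity (cf. Alizadeh et al. [2] and [16, Proposition 4]).

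*Remark 2* The dual objective and the linear term of (2.5) are printed in [16] with a plus sign. Example (1.3), in which $\Lambda=\operatorname{diag}(0,1)$, shows that the sign should be minus. The limit distributions in [16, Theorems 2 and 3] are unaffected.

## 3 Statistical inference

Let $S$ be the sample covariance matrix of $N$ independent copies of a random vector $Y$ with covariance matrix $\Sigma_0$ and finite fourth moments. The central limit theorem gives

$$
N^{1/2}\operatorname{vec}(S-\Sigma_0)\Rightarrow Z\sim\mathcal N(0,\Gamma), \tag{3.1}
$$

where $\Rightarrow$ denotes convergence in distribution and $\Gamma$ is the covariance matrix of $\operatorname{vec}[(Y-\mathbb EY)(Y-\mathbb EY)^\top]$.

Put $\hat\vartheta_N:=\vartheta(S)$. Let $\hat x_N$ be any measurable choice of an optimal solution of (1.2), defined arbitrarily when there is none. We can now prove the main result, [16, Theorem 3], together with the accompanying expansion of the value.

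**Theorem 2** *Suppose that* (A1)–(A3) *and* (3.1) *hold. Let $J$ be a $p^2\times n$ matrix such that $J^\top\operatorname{vec}(\Delta)$ solves* (2.3) *for all $\Delta\in\mathbb S^p$. Then* (1.2) *has an optimal solution with probability tending to one, and*

$$
N^{1/2}(\hat x_N-x^*)\Rightarrow\mathcal N(0,J^\top\Gamma J), \tag{3.2}
$$

$$
\hat\vartheta_N=\vartheta^*-\Lambda\bullet(S-\Sigma_0)+q(S-\Sigma_0)+o_p(N^{-1}). \tag{3.3}
$$

*Proof* As in [16], we use the delta method. By (3.1), $\|S-\Sigma_0\|=O_p(N^{-1/2})$. Hence Theorem 1 applies to $\Sigma=S$ with probability tending to one, and its remainders are $o_p(N^{-1/2})$ and $o_p(N^{-1})$. This gives (3.3) and

$$
N^{1/2}(\hat x_N-x^*)=J^\top N^{1/2}\operatorname{vec}(S-\Sigma_0)+o_p(1).
$$

Slutsky's theorem yields (3.2). □

The first order limit law for the value, [16, Theorem 2], holds under weaker assumptions and does not depend on Theorem 1. For completeness we include the standard Danskin-type argument (cf. [5]), for which we claim no novelty. It uses the conic duality theorem [4]: if (2.1) is strictly feasible and has finite value, then (2.2) has the same value and attains it.

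**Proposition 2** *Suppose that* (1.1) *is strictly feasible, $\vartheta^*$ is finite and* (3.1) *holds. Then the set $\mathcal D$ of optimal solutions of* (2.2) *at $\Sigma_0$ is nonempty and compact, and*

$$
N^{1/2}(\hat\vartheta_N-\vartheta^*)
=N^{1/2}\max_{\Lambda\in\mathcal D}\Lambda\bullet(\Sigma_0-S)+o_p(1)
\Rightarrow\max_{\Lambda\in\mathcal D}\operatorname{vec}(\Lambda)^\top Z .
$$

*Proof* By duality there is $\Lambda_0\in\mathcal D$. Choose $x^\circ$ and $\alpha>0$ with $\Sigma_0+\mathcal A(x^\circ)\succeq2\alpha I$, and let $\Sigma=\Sigma_0+\Delta$ with $\|\Delta\|\le\alpha$. Then (2.1) is strictly feasible and $\vartheta(\Sigma)\ge-\Lambda_0\bullet\Sigma$, so (2.2) has an optimal solution $\Lambda_\Delta$. All such solutions are uniformly bounded, because

$$
\alpha\operatorname{tr}\Lambda_\Delta\le\Lambda_\Delta\bullet(\Sigma+\mathcal A(x^\circ))
=c^\top x^\circ-\vartheta(\Sigma)\le c^\top x^\circ+\Lambda_0\bullet\Sigma .
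$$

In particular the closed set $\mathcal D$ is compact. Since the dual feasible set does not depend on $\Sigma$,

$$
\max_{\Lambda\in\mathcal D}(-\Lambda\bullet\Delta)\le\vartheta(\Sigma)-\vartheta^*\le-\Lambda_\Delta\bullet\Delta .
$$

Thus $\vartheta(\Sigma)\to\vartheta^*$ as $\Delta\to0$, and every cluster point of $\Lambda_\Delta$ lies in $\mathcal D$. The two bounds therefore differ by at most $\operatorname{dist}(\Lambda_\Delta,\mathcal D)\|\Delta\|=o(\|\Delta\|)$. Take $\Delta=S-\Sigma_0$ and apply (3.1) and the continuous mapping theorem, noting that $Z$ and $-Z$ have the same distribution. □

If $\mathcal D=\{\Lambda\}$, the limit is centered normal with variance $\operatorname{vec}(\Lambda)^\top\Gamma\operatorname{vec}(\Lambda)$. This is the variance of $(Y-\mathbb EY)^\top\Lambda(Y-\mathbb EY)$, which equals $2\operatorname{tr}[(\Lambda\Sigma_0)^2]$ when $Y$ is normal.

## 4 Factor analysis

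Minimum trace factor analysis is the case $n=p$, $\mathcal A(x)=\operatorname{diag}(x)$ and $c=(1,\dots,1)^\top$. Its sampling theory goes back to Shapiro [14].

Here (A1) need not be assumed (cf. Ten Berge et al. [17]). Indeed, let $\Lambda$ be as in (A3) and let $x$ be any optimal solution. Then $\Lambda\bullet(\Sigma_0+\operatorname{diag}(x))=\Lambda\bullet\Upsilon=0$. Both matrices on the left are positive semidefinite, so their product vanishes, and hence $\operatorname{diag}(x-x^*)\Lambda=0$. Since $\Lambda$ has unit diagonal, $x=x^*$. Thus (3.2) holds under (A2), (A3) and (3.1).

Suppose in addition that $p=(p-r)(p-r+1)/2$. Then $\mathbb K=\{0\}$, so the constraints of (2.3) alone determine $\bar h(\Delta)$. In terms of the columns $e_i$ of $E$ and the entrywise product $\circ$, they read

$$
(e_i\circ e_j)^\top h=-e_i^\top\Delta e_j,\qquad 1\le i\le j\le p-r .
$$

The square matrix $V$ with columns $e_i\circ e_j$ is therefore nonsingular, and

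$$
J^\top\Gamma J=(V^{-1})^\top\Omega V^{-1},\qquad
\Omega_{ij,kl}=\operatorname{vec}(e_je_i^\top)^\top\Gamma\operatorname{vec}(e_le_k^\top).
$$

This recovers the limit law and the general covariance formula of [16, Theorem 4].

## 5 Conclusion

Each assumption has one role in the proof. Strict complementarity supplies the coordinates, nondegeneracy makes the substitution (2.8) possible, and uniqueness gives the least squares problem (2.7) full column rank. The quadratic program (2.3), whose objective represents the curvature of the cone in the general theory, is simply the rescaled SDP at $t=0$. Existence of perturbed solutions and both expansions then come from a single application of Proposition 1.

The earlier methods have a wider scope. The implicit function approach also yields smoothness of primal and dual solutions on a whole neighborhood, and the theory in [5] covers nonlinear and degenerate problems. Those conclusions are not part of [16, Theorems 1 and 3], and we have not pursued them.
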